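# WHAT DOES A GROUP EARN? A SHORT PROOF OF THE EFFICIENCY–CONSISTENCY THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When features are scored by a cooperative game, one would like the scores to add up to the total worth (Efficiency) and to be unaffected by merging features into a single player (Consistency). The main theorem of *Who are playing the games?* determines the linear, anonymous, null-player rules with each property. Efficiency gives sums of Shapley values, and Consistency gives linear combinations of the game and its dual. The original proof quotes Shapley's uniqueness theorem for the first statement, and uses a case analysis on the unanimity basis for the second. We derive both from a one-line identity that separates a player's marginal contributions from the rest of the game. The proof needs no change of basis, no induction and no outside result. We also determine how the theorem depends on whether a group may be empty.

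## 1 INTRODUCTION AND BACKGROUND

### 1.1 COALITION GAMES AND GROUPS OF FEATURES

A predictive model can be explained by attaching a game $(N,v)$ to it and reporting its Shapley values (Shapley, 1953). The players may be single features or groups of features, and the explanation depends on this choice. The paper *Who are playing the games?* (Anonymous, n.d.), cited below as WPG, asks whether this dependence can be avoided. Its Theorem 1 classifies the efficient rules and the rules that are unaffected by grouping, and the two classes are in general disjoint. Our purpose is to give a simpler proof of both classifications.

### 1.2 MOTIVATION

The idea is already visible with two players.

**Example 1** (Two players)**.** Record a game on $\{1,2\}$ as the triple $(x,y,z)=(v(\{1\}),v(\{2\}),v(\{1,2\}))$. Then
$$(x,y,z)=(0,y,y)+x\,(1,0,0)+(z-y)\,(0,0,1).$$
Player 1 contributes nothing in the game $(0,y,y)$. A linear rule that pays nothing to null players must therefore pay player 1 the amount $ax+b(z-y)$, for some constants $a,b$.

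Merging a set $S$ into one player and its complement into another turns any game into Example 1. This yields the classification of consistent rules. The same decomposition for $n$ players yields the classification of efficient rules.

### 1.3 RELATED LITERATURE

#### 1.3.1 Proofs of the two characterizations

The only earlier proof of the whole theorem that we know is the one in WPG. Its first half rests on Shapley's uniqueness theorem, which is usually proved by showing that the unanimity games form a basis (Shapley, 1953; see also Dubey, 1975). Its second half expands in that basis and merges each unanimity game down to two players. It then distinguishes three positions of $S$ relative to the carrier, and matches the constants across games. We take the two-player merge from WPG, but apply it to the given game, which makes the other steps unnecessary.

Weber (1988) showed that linearity and the dummy axiom make a value a weighted sum of marginal contributions. He then reached the Shapley value by adding symmetry and efficiency. Our Lemma 1 is his representation, in its null-player form, and our treatment of single players follows his route. We read off each weight from one threshold game, rather than solving relations among the weights. This elementary step may well be folklore, and we claim no priority for it.

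#### 1.3.2 Values of groups

Marichal et al. (2007) and Flores et al. (2014) axiomatize the Shapley value of a merged group, and Jullum et al. (2021) use feature groups as players. Kępczyński & Skibski (2025) characterize several group values, including the sum of Shapley values, by axioms different from those below. Burnat & Davidson (2026) use the three-player unanimity game to show that Shapley payments can be manipulated by splitting a player. That obstruction is close to our Corollary 1, but it is not a classification of the consistent rules.

### 1.4 OUR CONTRIBUTIONS

1. We prove both halves of Theorem 1 of WPG from one identity. The argument is self-contained, including the part that amounts to Shapley's theorem.
2. WPG leaves open whether a group may be empty, and our proof covers both readings. With empty groups, the theorem holds as printed. Without them, it holds except at the empty set and, in its second half, at the grand coalition. We show that these exceptions are unavoidable.

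Section 2 contains the entire proof of the theorem. Section 3 treats the exceptions.

## 2 SHAPLEY VALUES AND THE CONSISTENCY AXIOM

### 2.1 NOTATIONS

A game $G=(N,v)$ has a finite nonempty player set $N$, with $n=|N|$, and a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. This standard normalization is implicit in WPG, since a nonzero constant game would contradict both halves of the theorem. The games on $N$ form a vector space $\mathcal G_N$. We abbreviate $\{i\}$ to $i$, and put
$$\bar S=N\setminus S,\qquad \bar v(S)=v(N)-v(\bar S),\qquad \Delta_v(i,S)=v(S\cup i)-v(S).$$
Player $i$ is *null* if $\Delta_v(i,S)=0$ for all $S\subseteq N\setminus i$. A bijection $\pi:N\to N'$ gives the relabelled game $G^\pi=(N',v^\pi)$, where $v^\pi(\pi(S))=v(S)$.

Merging a group $T\subseteq N$ into a new player $[T]$ gives the *reduced game* $G_{[T]}$ on $\bar T\cup\{[T]\}$. For a coalition $R$ of this game, let $R^*\subseteq N$ be obtained by replacing $[T]$, if present, by the members of $T$. The worth of $R$ is $v(R^*)$.

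We use the word *group* for a set that may be merged or used as a block of a partition. There are two conventions.

- **Convention A.** Every subset is a group. Merging $\emptyset$ adjoins a null player.
- **Convention B.** Only nonempty subsets are groups.

A class $\mathcal H$ of games is *closed* if it is stable under merging groups and under linear combinations of games on the same player set.

### 2.2 GAME-THEORETICAL SHAPLEY VALUES

The Shapley value is defined by
$$\mathrm{Sh}_G(i)=\sum_{S\subseteq N\setminus i}\frac{|S|!\,(n-|S|-1)!}{n!}\,\Delta_v(i,S).\tag{1}$$
The coefficient is the fraction of orderings of $N$ in which the predecessors of $i$ form the set $S$. Along each ordering the marginal contributions telescope to $v(N)$, so
$$\sum_{i\in N}\mathrm{Sh}_G(i)=v(N).\tag{2}$$

### 2.3 EFFICIENCY AND CONSISTENCY

Consider a collection of functions $\{\phi_G:2^N\to\mathbb R\}_{G\in\mathcal H}$. We write $\phi_v$ when the player set is understood. The axioms of WPG are the following, with all games ranging over $\mathcal H$.

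1. **G-Efficiency.** $\sum_j\phi_G(S_j)=v(N)$ for each partition of $N$ into groups $S_1,\dots,S_k$.
2. **G-Anonymity.** $\phi_{G^\pi}(\pi(S))=\phi_G(S)$ for each bijection $\pi:N\to N'$.
3. **G-Null Player.** $\phi_G(i)=0$ whenever $i$ is null.
4. **G-Linearity.** The map $v\mapsto\phi_v$ is linear for each player set.
5. **G-Consistency.** $\phi_{G_{[T]}}(R)=\phi_G(R^*)$ for each group $T$ and each coalition $R$ of $G_{[T]}$.

Axiom 5 combines the two equations of WPG, which are the cases $[T]\notin R$ and $[T]\in R$.

**Theorem 1** (WPG, Theorem 1)**.** *Let $\mathcal H$ be closed, and let $\mathcal G_N\subseteq\mathcal H$ whenever $(N,v)\in\mathcal H$.*

*(i) Axioms 1–4 have exactly one solution, namely $\phi_G(S)=\sum_{i\in S}\mathrm{Sh}_G(i)$.*

*(ii) The solutions of Axioms 2–5 are exactly $\phi_G(S)=a\,v(S)+b\,\bar v(S)$, where $a,b\in\mathbb R$ do not depend on $G$ or $S$.*

*Under Convention A this holds for all $S\subseteq N$. Under Convention B, uniqueness is asserted for $S\neq\emptyset$ in (i), and for $S\neq\emptyset,N$ in (ii).*

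Both halves follow from one lemma, for the same class $\mathcal H$.

**Lemma 1** (after Weber, 1988)**.** *If $\phi$ satisfies Axioms 2–4, there are numbers $p_{n,s}$ such that, for all $G=(N,v)\in\mathcal H$ and $i\in N$,*
$$\phi_G(i)=\sum_{S\subseteq N\setminus i}p_{n,|S|}\,\Delta_v(i,S).\tag{3}$$

*Proof.* For nonempty $T\subseteq N$, let $\delta_T$ be the game equal to $1$ at $T$ and $0$ at every other coalition. Let $w(R)=v(R\setminus i)$. Then
$$v=w+\sum_{S\subseteq N\setminus i}\Delta_v(i,S)\,\delta_{S\cup i},\tag{4}$$
because the sum takes the value $v(R)-v(R\setminus i)$ at each $R\subseteq N$. Player $i$ is null in $w$, so Axioms 3 and 4 give
$$\phi_v(i)=\sum_{S\subseteq N\setminus i}\Delta_v(i,S)\,\phi_{\delta_{S\cup i}}(i).$$
Any two triples $(N,i,S)$ with the same $|N|$ and $|S|$ differ by a relabelling. By Axiom 2, the number $\phi_{\delta_{S\cup i}}(i)$ therefore depends only on these two sizes. □

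*Proof of Theorem 1.*

**Uniqueness in (i).** For $0\le s<n$, consider the game on $N$ in which a coalition is worth $1$ if it has more than $s$ members, and $0$ otherwise. A player's marginal contribution to $S$ is $1$ if $|S|=s$, and $0$ otherwise. By (3), Axiom 1 for the partition into singletons reads
$$n\binom{n-1}{s}\,p_{n,s}=1.$$
Thus the weights in (3) are those in (1), and $\phi_G(i)=\mathrm{Sh}_G(i)$ for every $G\in\mathcal H$. Now apply Axiom 1 to the partition consisting of $S$ and the singletons outside $S$. With (2), this gives
$$\phi_G(S)=v(N)-\sum_{i\notin S}\mathrm{Sh}_G(i)=\sum_{i\in S}\mathrm{Sh}_G(i).$$

**Uniqueness in (ii).** Merge $S$ and then $\bar S$, obtaining a two-player game $G'\in\mathcal H$. The marginal contributions of $[S]$ in $G'$ are $v(S)$, to the empty coalition, and $v(N)-v(\bar S)$, to the other player. Axiom 5, used twice, and (3) give
$$\phi_G(S)=\phi_{G'}([S])=p_{2,0}\,v(S)+p_{2,1}\,\bar v(S).$$
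Take $a=p_{2,0}$ and $b=p_{2,1}$.

**Existence.** Both formulas are linear in $v$ and invariant under relabelling. At $S=\{i\}$, both are linear combinations of marginal contributions of $i$, by (1) and the equalities $v(i)=\Delta_v(i,\emptyset)$ and $\bar v(i)=\Delta_v(i,N\setminus i)$. Hence both satisfy Axioms 2–4. The first satisfies Axiom 1 by (2). The second satisfies Axiom 5 because $R\mapsto R^*$ preserves worths, complements and the grand coalition. □

**Corollary 1.** *For $\mathcal H$ as in Theorem 1, Axioms 1–5 have a common solution if and only if no game in $\mathcal H$ has more than two players.*

*Proof.* Suppose a common solution exists and $\mathcal H$ contains a game on $N$ with $n\ge3$. Apply Theorem 1 to $\delta_N$. For $\emptyset\ne S\ne N$, part (i) gives $\phi_{\delta_N}(S)=|S|/n$, while part (ii) gives $\phi_{\delta_N}(S)=b$. The cases $|S|=1$ and $|S|=2$ contradict each other.

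Conversely, $\phi_G=(v+\bar v)/2$ satisfies Axioms 2–5. It also satisfies $\phi_G(\emptyset)=0$ and $\phi_G(S)+\phi_G(\bar S)=v(N)$, which gives Axiom 1 when $n\le2$. □

**Remark 1** (The two parameters)**.** The proof explains why the consistent family has two parameters: a player in a two-player game has exactly two marginal contributions. In feature selection, these are the gain from using $S$ alone and the loss from deleting $S$.

## 3 THE EMPTY GROUP

Both conventions appear in WPG. Its proof forms the players $[S]$ and $[\bar S]$ without excluding $S=N$, which calls for Convention A. It also lists the games with at most $n$ players as a closed class, which calls for Convention B. We show that the restrictions in Theorem 1 under Convention B cannot be removed.

In part (i), redefine $\phi_G(\emptyset)$ to be $v(N)$. Axioms 2 and 4 still hold, and under Convention B Axioms 1 and 3 never involve $\phi_G(\emptyset)$. So uniqueness fails at $\emptyset$. In part (ii), we can describe all the remaining freedom.

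**Proposition 1.** *Let $\mathcal H$ be as in Theorem 1, under Convention B. The solutions of Axioms 2–5 are exactly*
$$\phi_G(S)=\begin{cases}c\,v(N),&S=\emptyset,\\ a\,v(S)+b\,\bar v(S),&\emptyset\ne S\ne N,\\ d\,v(N),&S=N,\end{cases}\qquad a,b,c,d\in\mathbb R.$$

*Proof.* The middle line is Theorem 1(ii). By Axiom 5, the values at $\emptyset$ and $N$ can be computed in the one-player game $G_{[N]}$. Up to relabelling, this is $v(N)$ times a fixed game, so Axioms 2 and 4 supply $c$ and $d$.

Conversely, consider the rules $v(N)\mathbf 1[S=\emptyset]$ and $v(N)\mathbf 1[S=N]$. They are linear and anonymous. They satisfy Axiom 3, since $v(N)=0$ if $N=\{i\}$ and $i$ is null. They satisfy Axiom 5, since for $T\neq\emptyset$ the set $R^*$ is empty, or full, exactly when $R$ is. Axioms 2–5 are preserved by linear combinations of rules. Adding multiples of these two rules to $av+b\bar v$ produces every $c$ and $d$. □

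**Remark 2** (One empty merge suffices)**.** The formula of WPG on all subsets is the case $c=0$, $d=a+b$. A single use of Axiom 5 with $T=\emptyset$ forces these values, provided $G,G_{[\emptyset]}\in\mathcal H$ and $v(N)\ne0$. Indeed, $\{[\emptyset]\}$ and $N$ are nonempty proper coalitions of $G_{[\emptyset]}$. The middle line of Proposition 1 then gives $c\,v(N)=0$ and $d\,v(N)=(a+b)\,v(N)$.

## 4 CONCLUSION

Identity (4) shows that a linear, anonymous, null-player rule pays each player a weighted sum of marginal contributions. Efficiency fixes each weight through one threshold game, while Consistency leaves only the two weights of the two-player case. This proves both characterizations of WPG without the unanimity basis and without assuming Shapley's theorem.

## 5 ETHICS STATEMENT

This work is purely mathematical and involves no data or experiments.

## REFERENCES

Anonymous. Who are playing the games? Manuscript under double-blind review, n.d.

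Florian A. D. Burnat and Brittany I. Davidson. Quotient semivalues for false-name-resistant data attribution. *arXiv preprint arXiv:2605.07663*, 2026.

Pradeep Dubey. On the uniqueness of the Shapley value. *International Journal of Game Theory*, 4:131–139, 1975.

Ramón Flores, Elisenda Molina, and Juan Tejada. The Shapley group value. *arXiv preprint arXiv:1412.5429*, 2014.

Martin Jullum, Annabelle Redelmeier, and Kjersti Aas. groupShapley: Efficient prediction explanation with Shapley values for feature groups. *arXiv preprint arXiv:2106.12228*, 2021.

Piotr Kępczyński and Oskar Skibski. Sequential elimination and Union Shapley value for group assessment in coalitional games. *arXiv preprint arXiv:2505.21122*, 2025.

Jean-Luc Marichal, Ivan Kojadinovic, and Katsushige Fujimoto. Axiomatic characterizations of generalized values. *Discrete Applied Mathematics*, 155(1):26–43, 2007.

Lloyd S. Shapley. A value for n-person games. In *Contributions to the Theory of Games II*, pp. 307–317. Princeton University Press, 1953.

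Robert J. Weber. Probabilistic values for games. In Alvin E. Roth (ed.), *The Shapley Value: Essays in Honor of Lloyd S. Shapley*, pp. 101–119. Cambridge University Press, 1988.
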